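# A SHORT PROOF OF THE LIMIT THEOREM FOR MONOTONE PERCENTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Limit Theorem for Monotone Percentiles

Mathematics Subject Classification: Primary 62E20; Secondary 60F05, 62G08

Key words and phrases: Isotonic quantile regression, greatest convex minorant, minimum of a random walk, invariance principle.

*Abstract.* Wright found the limiting distribution of the monotone percentile regression estimate at an interior point. He assumed independent observations, a regression function growing like a power $\alpha>0$ at the point, a design with a positive limiting density there, and error distribution functions with a common positive slope at the percentile, in a uniform sense. We give a short proof under the same hypotheses by comparing the minima of two independent random walks.

**1. INTRODUCTION.** A nondecreasing percentile curve can be estimated by applying a max-min operation to sample percentiles. This estimator goes back to Robertson and Waltman (1968), and its consistency and almost sure rates were studied by Cryer, et al. (1972) and Casady and Cryer (1976). Wright (1981b) found its limiting distribution at a point where the curve grows like a power. His proof localizes the estimator, approximates sample quantiles by averages uniformly over a two-parameter family of intervals, removes the short intervals by a further limiting argument, and then calls on the least squares theory of Wright (1981a). The cube root case was taken up again by Wang and Huang (2002) and Abrevaya (2005). Álvarez and Yohai (2012) treated smooth M-estimates along Wright's lines.

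The usual modern route to such theorems starts from the switching relation of Groeneboom (1985); see the survey of Durot and Lopuhaä (2018). The estimator is replaced by the location of the minimum of a process. One proves that the process converges, that the location is tight, and that the limiting location is unique. One then applies an argmax theorem such as that of Kim and Pollard (1990).

In this paper Wright's theorem is proved, under his hypotheses, from the *values* of two minima. Whether the estimate exceeds a given level is decided, up to rounding, by which of two independent random walks goes lower. Each minimum converges by the invariance principle and one application of a maximal inequality. The level at which the two limiting minima balance is the slope of the convex minorant. No quantile is linearized, no preliminary rate is derived, and no argmax theorem, uniqueness theorem or anti-concentration bound is needed. Tied observation points and all monotone extensions of the estimate are handled by the same argument.

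The ingredients have precedents. Wright passes from quantiles to indicators in his proof, and Mösching and Dümbgen (2020, Lemma 2.3) give an exact form of this passage for the max-min estimate. Comparing the two halves of a path is the idea behind the switching relation. For least squares it is used by Cator (2011) and by Han and Kato (2022), who obtain Berry-Esseen bounds with the help of localization and an anti-concentration inequality for Brownian suprema. These are the closest arguments known to us. Exponential martingale bounds are also standard in this subject. What is offered here is a shorter way of putting these ideas together.

**2. LIMITING DISTRIBUTION OF THE PERCENTILE ESTIMATOR.** Fix $p\in(0,1)$, a nondecreasing function $\theta$ on an interval $I$, and an interior point $x_0$ of $I$. At stage $r$, independent observations $Y_{r1},\dots,Y_{rr}$ are taken at points $x_{r1}\le\dots\le x_{rr}$ of $I$, and $\theta(x_{rk})$ is the $p$th quantile of $Y_{rk}$.

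If $\nu\geq 1$ observations are taken in a set $A$, let $Q_r(A)$ be their order statistic of rank $[p\nu]$, rank zero being read as rank one. We use only that the rank is within one of $p\nu$, so other rounding rules are also covered. For $x_{r1}\le x\le x_{rr}$ put

$$\hat\theta_r(x)=\max_{x_{ri}\le x}\ \min_{x_{rj}\ge x}\ Q_r([x_{ri},x_{rj}]).\tag{1}$$

This function is nondecreasing, since increasing $x$ enlarges the range of the maximum and shrinks that of the minimum.

There are three hypotheses. First, for some $\alpha,\beta>0$,

$$|\theta(x)-\theta(x_0)|=\beta|x-x_0|^\alpha(1+o(1))\quad\text{as }x\to x_0.\tag{2}$$

Second, the empirical distribution function $F_r$ of the observation points satisfies

$$\sup_x|F_r(x)-F(x)|=o(r^{-1/(2\alpha+1)}),\tag{3}$$

where $F$ is a distribution function, continuously differentiable near $x_0$, with $F'(x_0)>0$. Third, for some $\eta>0$,

$$\sup_{r,k}\ \sup_{|z|\le\rho}\big|P\{Y_{rk}-\theta(x_{rk})\le z\}-p-\eta z\big|=o(\rho)\quad\text{as }\rho\to0.\tag{4}$$

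Let $W$ be a standard two-sided Brownian motion. We use its law of the iterated logarithm, at zero and at infinity, and the following two classical results.

(A) *Invariance principle* (Prokhorov (1956)). For each $r$, let $\zeta_{r1},\dots,\zeta_{rN_r}$ be independent with mean zero and bounded in absolute value by a constant $c_r\to0$. Let $k_r:[0,K]\to\{0,\dots,N_r\}$ be nonrandom and nondecreasing, with $v_r(s)=\sum_{k\le k_r(s)}\operatorname{Var}\zeta_{rk}\to s$ for each $s$. Then the process $\sum_{k\le k_r(s)}\zeta_{rk}$ converges weakly to $W$ in the uniform metric on $[0,K]$. (The theorem is usually stated with accumulated variance as the time parameter. The present form follows by substituting $v_r(s)$, which is monotone and so converges to $s$ uniformly.)

(B) *Maximal inequality* (Ville (1939)). A nonnegative supermartingale $V_0,\dots,V_N$ satisfies $P\{\max_jV_j\ge1\}\le EV_0$.

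**THEOREM** (Wright). *In the setting above, assume (2), (3) and (4). Let $\tilde\theta_r$ be $\hat\theta_r$, or any nondecreasing estimator that agrees with it at the observation points. Then*

$$T_r=\left\{\frac{\alpha+1}{\beta}\left(\frac{rF'(x_0)\eta^2}{p(1-p)}\right)^{\alpha}\right\}^{1/(2\alpha+1)}\big(\tilde\theta_r(x_0)-\theta(x_0)\big)\tag{5}$$

*converges in distribution to the slope at zero of the greatest convex minorant of $X(s)=W(s)+|s|^{\alpha+1}$, $-\infty<s<\infty$.*

*Proof.* We begin by describing the limit in terms of

$$m^+(t)=\min_{s\ge0}\,(X(s)-ts),\qquad m^-(t)=\min_{s\le0}\,(X(s)-ts).$$

**Lemma.** *With probability one, the greatest convex minorant of $X$ has a derivative $Z$ at zero, and $m^-(t)-m^+(t)$ has the sign of $t-Z$ for every $t$.*

*Proof.* By the law of the iterated logarithm, almost surely, for every $t$, the function $X(s)-ts$ tends to $\infty$ as $|s|\to\infty$ and takes negative values on both sides of zero. Both minima are therefore attained away from zero, so $m^+$ is strictly decreasing and $m^-$ is strictly increasing. They are finite and concave, hence continuous, and $m^\pm(t)\le X(\pm1)\mp t$. Thus $m^--m^+$ increases strictly and continuously from $-\infty$ to $\infty$. Let $Z$ be its zero.

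The line $s\mapsto m^+(Z)+Zs$ lies below $X$ and touches it on both sides of zero. The greatest convex minorant coincides with this line between the two points of contact, so its derivative at zero is $Z$. ∎

We next fix the scales, suppressing their dependence on $r$. Let $\sigma^2=p(1-p)$, let $1/\delta$ be the normalizing factor in (5), and define $h$, $n$ and $\varepsilon$ by

$$\beta h^\alpha=(\alpha+1)\delta,\qquad n=rF'(x_0)h,\qquad \varepsilon=1/(\sigma\sqrt n).$$

Substitution gives $n\eta^2\delta^2=\sigma^2$, that is, $\eta\delta\varepsilon=1/n$. Also $h$ is a constant multiple of $r^{-1/(2\alpha+1)}$, and $\delta,\varepsilon\to0$. By (3), the rescaled points $u_k=(x_{rk}-x_0)/h$ satisfy

$$n^{-1}\operatorname{card}\{k:a<u_k\le b\}\to b-a\qquad(a<b).\tag{6}$$

Fix a real number $t$ and put $y=\theta(x_0)+t\delta$, so that $T_r\le t$ means $\tilde\theta_r(x_0)\le y$. Define

$$\xi_k=\varepsilon\big(p-I_{\{Y_{rk}\le y\}}\big),\qquad X_r(s)=\sum_{u_k\le s}\xi_k-\sum_{u_k\le0}\xi_k,$$

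$$m_r^+=\min_{s\ge0}X_r(s),\qquad m_r^-=\min_{s\le0}X_r(s).$$

The two minima are independent, because they involve disjoint sets of observations.

*The minima determine the event.* We show that, for large $r$,

$$\{m_r^--m_r^+>\varepsilon\}\subset\{T_r\le t\},\qquad\{m_r^--m_r^+<-\varepsilon\}\subset\{T_r>t\}.\tag{7}$$

Let $a\le b$ range over the points $u_k$, and write $Q(a,b)=Q_r([x_0+ha,\,x_0+hb])$. If this interval carries $\nu$ observations, of which $N$ are at most $y$, then $X_r(b)-X_r(a-)=\varepsilon(p\nu-N)$. Hence $Q(a,b)\le y$ when this increment is below $-\varepsilon$, and $Q(a,b)>y$ when it is above $\varepsilon$.

Let $u^-$ be the largest $u_k\le0$ and $u^+$ the smallest $u_k>0$. These exist for large $r$ by (6), and $X_r=0$ on $[u^-,u^+)$.

If $m_r^+<m_r^--\varepsilon$, then $m_r^+<0$, so $m_r^+=X_r(b)$ for some $b\ge u^+$. Every $a\le u^+$ has $X_r(a-)\ge m_r^-$, and so $Q(a,b)\le y$. By (1), $\tilde\theta_r(x_0)\le\hat\theta_r(x_0+hu^+)\le y$.

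If $m_r^-<m_r^+-\varepsilon$, then $m_r^-<0$, so $m_r^-=X_r(a-)$ for some $a\le u^-$. Every $b\ge u^-$ has $X_r(b)\ge m_r^+$, and so $Q(a,b)>y$. By (1), $\tilde\theta_r(x_0)\ge\hat\theta_r(x_0+hu^-)>y$. This proves (7).

*The minima converge.* Fix $K>0$ and put $\psi(u)=(\alpha+1)|u|^\alpha\operatorname{sgn}u$. By (2) and the monotonicity of $\theta$,

$$\theta(x_0+hu)-y=\delta(\psi(u)-t+o(1))\quad\text{uniformly for }|u|\le K.$$

Since $\eta\delta\varepsilon=1/n$, condition (4) gives, uniformly for $|u_k|\le K$,

$$nE\xi_k=\psi(u_k)-t+o(1),\qquad n\operatorname{Var}\xi_k=1+o(1).\tag{8}$$

If $u_k\ge K$, then $Y_{rk}\le y$ implies $Y_{rk}-\theta(x_{rk})\le y-\theta(x_0+hK)$. So (4) also gives, uniformly for all $u_k\ge K$,

$$nE\xi_k\ge\psi(K)-t+o(1).\tag{9}$$

By (6) and (8), for $0\le s\le K$,

$$\operatorname{Var}X_r(s)\to s,\qquad EX_r(s)\to\int_0^s(\psi(u)-t)\,du=s^{\alpha+1}-ts.$$

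The convergence of the means is uniform, because $n^{-1}\sum_{0<u_k\le s}\psi(u_k)$ and $n^{-1}\sum_{0<u_k\le s}1$ are monotone in $s$ and have continuous limits. We have $|\xi_k-E\xi_k|\le\varepsilon$, so (A) applies. Since the minimum is continuous in the uniform metric,

$$\min_{0\le s\le K}X_r(s)\ \xrightarrow{d}\ \min_{0\le s\le K}(X(s)-ts).\tag{10}$$

To remove the restriction $s\le K$, take $K$ so large that $\psi(K)-t>\sigma^{-2}$. For large $r$ we have $|\xi_k|\le\varepsilon\le1$, and the inequality $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, yields

$$Ee^{-\xi_k}\le\exp(\varepsilon^2-E\xi_k),\qquad\text{where }\varepsilon^2=\sigma^{-2}/n.$$

By (9), for large $r$ this bound is at most one for every $k$ with $u_k>K$. Starting from $e^{-X_r(K)}$ and multiplying by these factors $e^{-\xi_k}$ in turn therefore gives a supermartingale. By (B),

$$P\Big\{\min_{s\ge K}X_r(s)\le0\Big\}\le Ee^{-X_r(K)}\le\exp\Big(\sum_{0<u_k\le K}(\varepsilon^2-E\xi_k)\Big)\longrightarrow\exp\big((\sigma^{-2}+t)K-K^{\alpha+1}\big).\tag{11}$$

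Outside the event in (11), $m_r^+$ equals the left side of (10), because $X_r(0)=0$. As $K\to\infty$, the limit in (11) tends to zero and the right side of (10) tends almost surely to $m^+(t)$. Hence $m_r^+\xrightarrow{d}m^+(t)$.

For $s\ge0$, $X_r(-s)$ is the sum of the $-\xi_k$ with $-s<u_k\le0$. On this side (8) and (9) hold with $-\xi_k,-u_k,-t$ in place of $\xi_k,u_k,t$. For (9), note that if $u_k\le-K$, then $Y_{rk}-\theta(x_{rk})\le y-\theta(x_0-hK)$ implies $Y_{rk}\le y$. The same argument therefore gives $m_r^-\xrightarrow{d}m^-(t)$.

*Conclusion.* The limits $m^-(t)$ and $m^+(t)$ are also independent, so $m_r^--m_r^+\xrightarrow{d}m^-(t)-m^+(t)$. Since $\varepsilon\to0$, the inclusions (7), the portmanteau theorem for open half-lines and the Lemma give

$$\liminf_{r\to\infty}P\{T_r\le t\}\ge P\{m^-(t)>m^+(t)\}=P\{Z<t\},$$

$$\liminf_{r\to\infty}P\{T_r>t\}\ge P\{m^-(t)<m^+(t)\}=P\{Z>t\}.$$

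Thus $P\{T_r\le t\}\to P\{Z\le t\}$ whenever $P\{Z=t\}=0$, which is the assertion. ∎

Hypothesis (3) entered only through (6), so the theorem remains true with this local condition in its place. The argument concerns convergence in distribution only. It does not address Wright's question of whether the exponent $1/4$ in the almost sure bound of Casady and Cryer (1976) can be raised to $1/3$ when $\theta'(x_0)>0$.
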